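# Tuning the LASSO Bandit Is NP-Hard

Claude

*Autonomous unpublished manuscript*

The LASSO Bandit of Bastani and Bayati has regret polylogarithmic in the number of covariates $d$, provided its forced-sampling rate is set from the compatibility constant $\phi_0$. We determine what is possible when this one number is withheld. We work under their assumptions together with a sparse identifiability condition, and give the policy the sparsity $s_0$, the horizon $T$ and every other constant. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time policy has regret $d^{1-\varepsilon}\,\mathrm{poly}(s_0,1/\phi_0,\log T)$ for any $\varepsilon>0$, even with two arms. This is sharp in two ways. A polynomial-time policy attains regret linear in $d$, and a policy with an $\mathsf{NP}$ oracle attains regret logarithmic in $d$. Hence the LASSO Bandit's guarantee can be obtained efficiently without $\phi_0$ if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$. Under a hardness hypothesis for densest $k$-subgraph, the lower bound persists when compatibility holds on every support of size at most $2s_0$. It disappears when the relevant covariance matrices have smallest eigenvalue at least $\phi_0^2$.

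*Key words:* contextual bandits, LASSO, forced sampling, compatibility condition, computational lower bounds

## 1. Introduction

A hospital that personalizes treatment from high-dimensional records must decide how many patients to treat against the advice of its current model. Each such experiment has a cost. With too few of them, the hospital may never discover a small group of patients for whom the model is wrong.

The LASSO Bandit of Bastani and Bayati (2020) settles this question in advance. It plays each arm at about $q\log T$ prescribed times and is otherwise greedy with respect to LASSO estimates. Its regret is polynomial in the sparsity $s_0$ and polylogarithmic in $d$ and $T$. The guarantee requires $q$ to exceed a power of $1/\phi_0$, where $\phi_0$ is the compatibility constant of the covariates on the region where an arm is optimal.

In practice $\phi_0$ is unknown. Bastani and Bayati report simulations in which the regret is insensitive to the inputs, so one might hope for an algorithm that learns from the data how much to explore. We show that the data can contain this information in a form that no efficient algorithm can extract. Table 1 summarizes the results.

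**Table 1. Dependence of the regret on $d$, up to factors $\mathrm{poly}(s_0,1/\phi_0,\log T)$, under Assumptions 1–5 with the other constants fixed**

| Policy | Told $\phi_0$? | Dependence | Source |
|---|---|---|---|
| Polynomial time | yes | $\mathrm{polylog}\,d$ | Bastani and Bayati |
| Polynomial time with an $\mathsf{NP}$ oracle | no | $\log d$ | Theorem 3 |
| Polynomial time | no | at most $d$ | Theorem 4 |
| Polynomial time, if $\mathsf{NP}\not\subseteq\mathsf{BPP}$ | no | not $d^{1-\varepsilon}$ | Theorem 1 |
| Polynomial time, full-rank instances only | no | $\log d$ | Theorem 3 |

Estimation is not the difficulty: on all these instances, the LASSO with a universal penalty is accurate once the right samples have been collected. The difficulty is deciding when to stop exploring. A policy can safely stop only if no other sparse model fits its data while recommending different decisions. We show that every efficient policy with regret $d^{1-\varepsilon}\,\mathrm{poly}(s_0,1/\phi_0,\log T)$ must in effect decide whether such a model exists.

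### 1.1. Related Literature

Forced sampling for this model goes back to Goldenshluger and Zeevi (2013). The high-dimensional rate has been improved by Wang et al. (2018) and, under further conditions on the covariates, by Liu and Song (2025). These policies, like that of Lee et al. (2025) for a single shared parameter, set their exploration from problem constants. Oh et al. (2021) and Ariu et al. (2022) avoid forced sampling, but assume symmetry conditions under which greedy play explores by itself. The lower bounds of Li et al. (2021) and Liu and Song (2025) are information-theoretic and logarithmic in $d$. We know of no earlier computational lower bound under the assumptions of Bastani and Bayati.

Computational lower bounds are known for sparse regression with ill-conditioned designs (Zhang et al. 2014), for online regression with few observed features (Foster et al. 2016), and for specially constructed bandit classes (Brukhim et al. 2025). Our setting differs in that a single scalar of advice makes every instance tractable. Hiding the better decision on one of many rare contexts is a familiar device; see Foster et al. (2021). Marinov and Zimmert (2021) prove statistical limits on adaptation.

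Checking regularity conditions of a matrix is NP-hard (Bandeira et al. 2013, Tillmann and Pfetsch 2014, Dobriban and Fan 2016). Approximate versions are treated by Natarajan and Wu (2014), Weed (2018) and Bhattiprolu (2026). We need an exact sparse kernel vector in one case and inverse-polynomial conditioning in the other, so we prove the required statements directly. Our constructions borrow tensor codes and dimension counting from hardness proofs for sparse and short vectors (Bhattiprolu and Lee 2024, Hair and Sahai 2026). They also borrow the local-to-global analysis of graph-based subspaces from Guruswami et al. (2008).

Our algorithms combine known ideas. Monitoring the design to decide whether greedy play is safe is due to Bastani et al. (2021). The semidefinite test follows d'Aspremont et al. (2007), and sampling at points of high leverage follows Cesa-Bianchi et al. (2009).

**Structure of the Paper:** §2 gives the model and §3 the algorithms. §4 states the assumptions and results and outlines the lower bound. §5 concludes. Complete proofs are in the Appendix.

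## 2. Problem Formulation

There are $K\ge2$ arms with unknown parameters $\beta_i\in\mathbb R^d$, whose supports $I_i$ have size at most $s_0$. In round $t\le T$, a context $X_t$ is drawn independently from $\mathcal P_X$. The policy chooses an arm $\pi_t$ and observes $Y_t=X_t^\top\beta_{\pi_t}+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,1)$. We take $T\ge3$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_iX_t^\top\beta_i-X_t^\top\beta_{\pi_t}\Big).$$
We write $v(I)$ for the vector $v$ with its entries outside $I$ set to zero. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry.

A policy is *efficient* if it is a randomized algorithm whose total running time is polynomial in $K,d,T$. It reads observations to finite precision. A policy is *untuned* if it is not given the constant $\phi_0$ of §4.1. It may be given $K,d,T,s_0$ and all the other constants there.

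## 3. Algorithms

The two untuned policies in this section show that our lower bound is sharp. Both run in epochs of lengths $1,2,4,\dots$, and both draw an independent uniform arm $J_t$ in each round.

### 3.1. LASSO Estimation

At the end of an epoch of length $n$, using only the rounds of that epoch, set
$$M_i=\frac1n\sum_{t:\pi_t=i}X_tX_t^\top,\qquad z_i=\frac1n\sum_{t:\pi_t=i}X_tY_t,\qquad \rho=\sqrt{\frac{8\log(4Kd^2n^2)}{n}},$$
and compute
$$\hat\beta_i\in\arg\min_\beta\big\{\beta^\top M_i\beta-2z_i^\top\beta+4\rho\|\beta\|_1\big\}.$$
These estimates are used during the next epoch. Initially $\hat\beta_i=0$.

### 3.2. Description of the Algorithms

**Algorithm 1 (test, then exploit).** In the first epoch, play $J_t$. After each epoch, run one of the two tests below. If it passes, play $\arg\max_iX_t^\top\hat\beta_i$ throughout the next epoch. Otherwise play $J_t$ throughout the next epoch.

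- *Rival test (input $s_0$).* Fail if, for some $i$, there is an $s_0$-sparse $\beta$ with $\|z_i-M_i\beta\|_\infty\le\rho$ and $\|\beta-\hat\beta_i\|_1>\sqrt\rho$. Otherwise pass.
- *Spectral test (no input).* For each $i$, compute $\max\{\lambda_{\min}(M_i+E):E=E^\top,\ \|E\|_\infty\le\rho\}$ to within $\sqrt\rho/2$. Pass if all the computed values are at least $3\sqrt\rho/2$.

The spectral test is a semidefinite program. Failure of the rival test is an $\mathsf{NP}$ statement: given the support of $\beta$ and the signs of $\beta-\hat\beta_i$, it is checked by linear programming.

**Algorithm 2 (forced sampling by leverage).** The inputs are $T$ and the constants $b,h$ of §4.1. Put $\bar h=\min(h,1)$ and
$$\tau=\frac{\bar h^2}{25\big(b+\sqrt{2\log(2KT^2)}\big)^2}.$$
Maintain $V_i=\mathrm{Id}+\sum X_tX_t^\top$ and $\tilde\beta_i=V_i^{-1}\sum X_tY_t$, summing over the earlier *forced* rounds in which arm $i$ was played. In round $t$:

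1. If $\max_iX_t^\top V_i^{-1}X_t>\tau$, the round is forced. Play $J_t$.
2. Otherwise keep the arms with $X_t^\top\tilde\beta_i\ge\max_jX_t^\top\tilde\beta_j-h/2$. Among them, play the one maximizing $X_t^\top\hat\beta_i$.

The second step is the two-estimator rule of the LASSO Bandit, with ridge regression as the screening estimator.

## 4. Regret Analysis

### 4.1. Assumptions

The first four assumptions are those of Bastani and Bayati, with covariates and noise scaled to unit size. We take $\phi_0\in(0,1]$.

**Assumption 1 (parameter set).** $\|X\|_\infty\le1$, and $\|\beta_i\|_1\le b$ for all $i$.

**Assumption 2 (margin).** $\Pr[|X^\top(\beta_i-\beta_j)|\le\kappa]\le C_0\kappa$ for all $i\ne j$ and $\kappa>0$.

**Assumption 3 (arm optimality).** For some $h,p_*>0$, each set $U_i=\{x:\min_{j\ne i}x^\top(\beta_i-\beta_j)\ge h\}$ has probability at least $p_*$.

Let $\Sigma_i=\mathbb E[XX^\top\mid X\in U_i]$ and $\mathcal C(I)=\{v:\|v(I^c)\|_1\le3\|v(I)\|_1\}$.

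**Assumption 4 (compatibility).** $\|v(I_i)\|_1^2\le s_0\,v^\top\Sigma_iv/\phi_0^2$ for all $i$ and $v\in\mathcal C(I_i)$.

We add an $\ell_1$ form of the restricted sparse eigenvalue condition of Belloni and Chernozhukov (2013). It says that the contexts in $U_i$ distinguish $\beta_i$ from every other $s_0$-sparse vector.

**Assumption 5 (identifiability).** $\|v\|_1^2\le2s_0\,v^\top\Sigma_iv/\phi_0^2$ for all $i$ and all $v$ with at most $s_0$ nonzero entries outside $I_i$.

Adding an assumption only strengthens a lower bound. This one also makes adaptation statistically possible, so that the remaining obstacle is computational. We consider two stronger conditions as well.

- An instance is *uniformly compatible* if $\|v(I)\|_1^2\le|I|\,v^\top\Sigma_iv/\phi_0^2$ for all $i$, all $|I|\le2s_0$ and all $v\in\mathcal C(I)$.
- It is *full rank* if $\Sigma_i\succeq\phi_0^2\,\mathrm{Id}$ for all $i$.

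Full rank implies uniform compatibility, which implies Assumptions 4 and 5, all with the same $\phi_0$.

An instance is *standard* if $K=2$ and Assumptions 1–3 hold with $b=33$, $C_0=h=1$ and $p_*=1/4$.

### 4.2. Main Results

**Theorem 1.** *Suppose $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and let $\varepsilon\in(0,1)$ and $C\ge1$. No efficient untuned policy satisfies*
$$R_T\le C\,d^{1-\varepsilon}\Big(\frac{s_0\log T}{\phi_0}\Big)^C$$
*for all $T$ on all standard instances obeying Assumptions 4 and 5.*

This follows from a more precise dichotomy. An efficient policy either pays almost $d$ on a well-conditioned instance, or pays almost $T$ on an instance that the tuned LASSO Bandit handles.

**Theorem 2.** *Suppose $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Fix an efficient untuned policy, $\varepsilon\in(0,1)$ and an integer $c\ge2$. There are arbitrarily large $d$ and $s_0\le d^\varepsilon$ such that, with $T=d^c$, at least one of the following holds.*

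*(a) $R_T\ge d^{1-\varepsilon}$ on a standard instance obeying Assumptions 4 and 5 with $\phi_0\ge d^{-\varepsilon}$.*

*(b) $R_T\ge T/d$ on a standard full-rank instance with $\phi_0\ge1/d$.*

*Under Hypothesis 1 below, the instance in (a) can be taken uniformly compatible with $\phi_0=1/14$. Theorem 1 then holds even for the class of uniformly compatible standard instances.*

**Hypothesis 1.** No randomized polynomial-time algorithm, given a graph on $n$ vertices and an integer $k$, distinguishes graphs with a $k$-clique from graphs in which every $k$ vertices span at most $\binom k2/(\log n)^3$ edges.

Manurangsi (2026, Theorem 1) gives a deterministic reduction from 3SAT to this problem, with an even larger gap. It implies Hypothesis 1 unless 3SAT on $m$ variables has a randomized $O(2^{m^{1-\gamma}})$-time algorithm for some $\gamma>0$.

For the upper bounds, let $\Gamma=Ks_0/(p_*\phi_0^2)$. Implied constants are absolute.

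**Theorem 3.** *Under Assumptions 1–5, Algorithm 1 with the rival test satisfies*
$$R_T=O\Big(K^2C_0\Gamma^2\log(KdT)\log T+b\,(\Gamma/\bar h)^4\log(Kd\Gamma/\bar h)\Big).$$
*It is efficient given an $\mathsf{NP}$ oracle, or if $\mathsf{NP}\subseteq\mathsf{BPP}$. On full-rank instances obeying Assumptions 1–3, the same bound holds with the spectral test, and that policy is efficient unconditionally.*

**Theorem 4.** *Algorithm 2 is efficient and untuned. Under Assumptions 1–4,*
$$R_T=O\Big(bK^2\tau^{-1}d\log T+(K^2C_0\log T+b)\,\Gamma^2\log(KdT)\Big).$$
*On standard instances this is $O\big(d\log^2T+s_0^2\phi_0^{-4}\log(dT)\log T\big)$.*

On standard instances obeying Assumptions 4 and 5, the best exponent of $d$ for efficient untuned policies is therefore $0$ if $\mathsf{NP}\subseteq\mathsf{BPP}$, and exactly $1$ otherwise.

Each class in Theorem 2 is tractable by itself. The LASSO Bandit tuned to $\phi_0=d^{-\varepsilon}$ handles (a) when $\varepsilon$ is small, and the spectral test handles (b) when $c$ is large. No efficient policy handles both.

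### 4.3. Key Steps in the Proof of Theorem 2

We encode a graph in a covariate distribution (§4.3.1) and build bandit instances from many copies of it (§4.3.2). We then read off a property of the graph from how often the policy explores (§4.3.3).

#### 4.3.1. Designs That Are Hard to Certify

A *design* is a triple $(\xi,a,s)$. Here $\xi$ is an efficiently samplable, symmetric random vector in $[-1,1]^N$, $a\in\{0,1\}^N$, and $s$ is an integer. Let $H=\mathbb E[\xi\xi^\top]$. The design is

- *defective* if some $v\ne0$ has $\|v\|_0\le s-1$, $Hv=0$ and $a^\top v\ge\|v\|_1/4$;
- *$\mu$-sound*, for $\mu\in(0,1]$, if $v^\top Hv\ge\mu\|v\|_2^2$ whenever $\|v\|_0\le s$;
- *strongly sound* if $\|v(I)\|_1\le4\sqrt{|I|\,v^\top Hv}+\|v\|_1/8$ for all $v$ and all $|I|\le2s$.

**Proposition 1.** *There are randomized polynomial-time constructions of designs with $46\le N\le\mathrm{poly}(n)$ and $s\le\mathrm{poly}(n)$ that have the following properties with probability at least $0.9$, for large $n$.*

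*(i) The input is a nonempty bipartite graph with $n$ vertices on each side and $2\le k\le n$. The design is defective if the graph contains $K_{k,k}$. Otherwise it is $n^{-c_0}$-sound, for an absolute constant $c_0$.*

*(ii) The input is as in Hypothesis 1, with $k\ge(\log n)^{3/2}$ and at least $\binom k2$ edges. The design is defective in the clique case and strongly sound in the sparse case.*

#### 4.3.2. The Bandit Instances

Fix a design and a power of four $L\ge4$. Put $\eta=1/(32\sqrt L)$, $d=1+LN$ and $s_0=s$. A context has a coordinate $X_0$ followed by $L$ blocks of length $N$. For $u\in\mathbb R^N$, let $u^{[\ell]}\in\mathbb R^d$ equal $u$ on block $\ell$ and zero elsewhere. There are two kinds of context, each with probability $1/2$.

- *Common:* $X_0$ is a uniform sign, and the blocks are independent copies of $\xi$, independent of $X_0$.
- *Rare, of type $\ell$:* $\ell$ is uniform on $[L]$ and $X=-e_0+\frac12a^{[\ell]}+\eta\zeta$. Here $\zeta_0=0$ and the other entries of $\zeta$ are independent uniform signs.

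The *baseline* instance has $\beta_1=e_0$ and $\beta_2=-e_0$. If the design is defective, scale its vector $v$ so that $a^\top v=8$, which gives $\|v\|_1\le32$. *Alternative $\ell$* has $\beta_1=e_0+v^{[\ell]}$ and $\beta_2=-e_0$.

**Proposition 2.** *The baseline is standard. If the design is $\mu$-sound, the baseline obeys Assumptions 4 and 5 with $\phi_0^2=\mu/3$. If the design is strongly sound, the baseline is uniformly compatible with $\phi_0=1/14$. If the design is defective, every alternative is standard and full rank with $\phi_0=1/(46L)$.*

#### 4.3.3. Exploration Reveals the Answer

A *probe* is a play of arm 1 on a rare context. Let $W$ be the number of probes, and let $\mathbb E_0$ denote expectation under the baseline. Each probe costs $2$ there, so low regret on a sound design requires few probes. A defective design requires many.

**Proposition 3.** *Suppose the design is defective and $T\ge32L$. Any policy with $\mathbb E_0W\le L/100$ has $R_T\ge T/(8L)$ on some alternative.*

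The baseline can be simulated without knowing $v$. Running the policy on it and counting probes therefore distinguishes sound designs from defective ones.

Proposition 3 also explains the role of Assumption 5. For the defective design $N=1$, $\xi=0$, $a=1$, $s=2$, the baseline satisfies Assumptions 1–4 with $\phi_0^2=1/3$. Under those four assumptions alone, even unlimited computation would not help.

## 5. Conclusions and Future Work

Under Assumptions 1–5, the input $\phi_0$ of the LASSO Bandit is statistically unnecessary. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, it is computationally necessary: without it, the dependence of the best efficient regret bound on $d$ is essentially linear.

These are worst-case results. The covariates are constructed, and $s_0$ grows as a small power of $d$. Some growth is needed, since the rival test takes polynomial time for fixed $s_0$. Two questions remain open. The first is whether the uniformly compatible case is hard under $\mathsf{NP}\not\subseteq\mathsf{BPP}$ alone. The second is the exact power of $1/\phi$ that an efficient policy must pay on well-conditioned instances when it is told only that $\phi_0\ge\phi$.

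# Appendix. Proofs of the Main Results

## A. Hard Designs

### A.1. Proof of Proposition 1(i)

Let $E\subseteq[n]^2$ be the edge set. In this subsection, $x\lesssim y$ means $x\le n^{O(1)}y$ with an absolute exponent. We use two random matrices.

**Outer matrix.** Let $w=400kn$. Let $G$ be a $(k-\frac12)w\times nw$ standard Gaussian matrix, with its columns divided into $n$ blocks of width $w$.

The singular values of a $p\times q$ Gaussian matrix with $p\ge q$ lie in $[\sqrt p-\sqrt q-t,\sqrt p+\sqrt q+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). Here
$$\sqrt{(k-\tfrac12)w}-\sqrt{(k-1)w}\ge\frac{\sqrt w}{4\sqrt k}=5\sqrt n.$$
Take $t=3\sqrt n$ and a union bound over at most $2^n$ sets of blocks. With probability at least $0.99$, we have $\|G\|_{\rm op}\lesssim1$, and any $k-1$ blocks have least singular value at least $2$. Round $G$ to a rational matrix within operator distance $1$. Then
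$$\|Gx\|_2\ge\|x\|_2\quad\text{whenever $x$ meets at most $k-1$ blocks.}\tag{1}$$
Any $k$ blocks contain more columns than $G$ has rows, so they support a nonzero kernel vector.

**Inner matrix.** Let $D=w^2$, $\delta=1/(2k^2+2)$, $Q=4/\delta$ and $m=\lceil C_1D/\delta^2\rceil$, with $C_1$ a large absolute constant. Let $F$ be an $m\times D$ matrix with independent entries uniform on $[Q]$.

Fix $z\ne0$ and a row $f$. Condition on all entries of $f$ except one at which $|z_j|$ is largest. At most one value of that entry gives $|f^\top z|<\|z\|_\infty/2$, so
$$\Pr\big[|f^\top z|<\|z\|_\infty/2\big]\le1/Q.\tag{2}$$
Slabs in $\mathbb R^D$ have VC dimension $O(D)$. The expected largest deviation of their empirical frequencies from their probabilities is thus $O(\sqrt{D/m})$ (Vershynin 2018, Theorem 8.3.23). With probability at least $0.99$ this deviation is at most $\delta/2$, and then
$$\text{for every $z$, any $\delta m$ or more rows of $F$ include one with }|f^\top z|\ge\|z\|_\infty/2.\tag{3}$$

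For an $nw\times nw$ matrix $Z$, divided into $w\times w$ blocks, put $\mathrm{res}(Z)=\|GZ\|_F+\|ZG^\top\|_F$.

**Lemma 1.** *Suppose $E$ contains no $K_{k,k}$. If $Z$ has at most $k^2$ nonzero blocks, all indexed by $E$, then $\|Z\|_F\lesssim\mathrm{res}(Z)$.*

*Proof.* To *trim the rows* of $Z$ is to delete every block row with at most $k-1$ nonzero blocks. Applying (1) to each deleted row shows that the deleted part $Z'$ satisfies $\|Z'\|_F\le\|ZG^\top\|_F$. Consequently $\mathrm{res}(Z-Z')\lesssim\mathrm{res}(Z)$. The same holds for columns. It is therefore enough to show that three trimmings delete everything.

After trimming the rows, at most $k$ block rows remain. Now trim the columns. If any block column survives, then exactly $k$ block rows remain, and each surviving column is adjacent to all of them. Since $E$ contains no $K_{k,k}$, at most $k-1$ block columns survive. Trimming the rows again leaves zero. ∎

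**The design.** A vector $v=(z,y,u)$ consists of $z_e\in\mathbb R^{w\times w}\cong\mathbb R^D$ and $y_e\in\mathbb R^m$ for each $e\in E$, and a scalar $u$. Thus $N=|E|(D+m)+1$. Let $Z$ have blocks $z_e$ on $E$ and zero blocks elsewhere. Draw $r$ uniformly from $[100]^{|E|D}$, and define the matrix $A$ by
$$Av=\big(GZ,\ \ ZG^\top,\ \ (y_e-Fz_e)_{e\in E},\ \ u-2NQD\,r^\top z\big).$$
Let $\xi$ be a uniformly random row of $A/\|A\|_\infty$, multiplied by a uniform sign. Then $H$ is a multiple of $A^\top A$, and $\|Av\|_2^2\lesssim v^\top Hv$. Let $a$ be the indicator of the coordinate $u$, and let $s=k^2(D+m)+2$.

**If $E$ contains $K_{k,k}$.** Choose nonzero $x,x'\in\ker G$ supported on the blocks of its two sides, independently of $r$. Set $Z=xx'^\top$, $y_e=Fz_e$ and $u=2NQD\,r^\top z$. Then $Av=0$ and $\|v\|_0\le s-1$.

The argument for (2) gives $|r^\top z|\ge\|z\|_\infty/2$ with probability at least $0.99$. In that event
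$$|u|\ge NQD\|z\|_\infty\ge\|z\|_1+\|y\|_1.$$
After a change of sign if necessary, $a^\top v\ge\|v\|_1/2$. The design is defective.

**If $E$ contains no $K_{k,k}$.** Let $\|v\|_0\le s$, and let $S$ be the set of edges for which $y_e$ has more than $(1-\delta)m$ nonzero entries. Since $D+2\le\delta m$,
$$|S|\le\frac{s}{(1-\delta)m}\le k^2\,\frac{1+\delta}{1-\delta}<k^2+1.$$
For $e\notin S$, the vector $y_e$ has at least $\delta m$ zeros. By (3),
$$\|z_e\|_\infty\le2\|y_e-Fz_e\|_\infty\le2\|Av\|_2.$$
Let $Z_S$ be the restriction of $Z$ to the blocks in $S$. We have shown $\|Z-Z_S\|_F\lesssim\|Av\|_2$, and hence $\mathrm{res}(Z_S)\lesssim\|Av\|_2$. Lemma 1 applied to $Z_S$ now gives $\|Z\|_F\lesssim\|Av\|_2$. The last two groups of rows of $A$ give the same bound for $y$ and $u$. Thus $\|v\|_2^2\lesssim v^\top Hv$. ∎

### A.2. Proof of Proposition 1(ii)

Let $m=\lfloor k/1000\rfloor$, let $G$ be an $m\times n$ matrix of independent uniform signs, and put $\hat G=G/\sqrt m$. The coordinates of the design are the ordered pairs $(i,j)$ of adjacent vertices. We view vectors as $n\times n$ matrices $Z$ supported on these pairs.

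Take $s=k^2$ and let $a$ be the all-ones vector. For a uniformly random row $g$ of $G$ and independent uniform sign vectors $\alpha,\alpha'$, set
$$\xi_{ij}=\tfrac12(\alpha_ig_j+g_i\alpha'_j).$$
The quadratic form of $H$ is
$$H[Z]=\tfrac14\big(\|Z\hat G^\top\|_F^2+\|\hat GZ\|_F^2\big).$$

**Clique case.** Fix disjoint subsets $P,P'$ of the clique, each of size $\kappa=\lfloor k/2\rfloor$. Let $G_P$ consist of the columns in $P$, let $\Pi$ be the projection of $\mathbb R^P$ onto the row space of $G_P$, and put $x=\mathbf 1-\Pi\mathbf 1\in\ker G_P$.

Changing the sign of a column preserves the law of $G$, so the off-diagonal entries of $\Pi$ have mean zero. Hence $\mathbb E[\mathbf 1^\top\Pi\mathbf 1]\le m$. By Markov's inequality, with probability at least $0.99$,
$$\mathbf 1^\top x\ge\kappa/2\ge\|x\|_1/2,$$
where we used $\|x\|_1\le\sqrt\kappa\|x\|_2\le\kappa$. Construct $x'$ on $P'$ in the same way. Then $Z=xx'^\top$ has $H[Z]=0$, at most $s-1$ nonzero entries, and entry sum at least $\|Z\|_1/4$. Here $\|Z\|_1$ is the entrywise norm. The design is defective.

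**Sparse case.** With probability $1-o(1)$, we have $\frac12\|x\|_2\le\|\hat Gx\|_2\le\frac32\|x\|_2$ for all $x$ with at most $c_1m/\log n$ nonzero entries, where $c_1>0$ is absolute (Baraniuk et al. 2008). Put $t=\lfloor c_1m/(48^2\log n)\rfloor$, which is of order $k/\log n$.

For any $x$, split its entries, in order of decreasing magnitude, into pieces $x^0,x^1,\dots$ of size $48^2t$. Then $\sum_{j\ge1}\|x^j\|_2\le\|x\|_1/(48\sqrt t)$, so
$$\|x^0\|_2\le2\|\hat Gx\|_2+\|x\|_1/(16\sqrt t).$$
It follows that
$$\|x(J)\|_1\le2\sqrt{|J|}\,\|\hat Gx\|_2+\|x\|_1/16\qquad\text{for }|J|\le t.\tag{4}$$

Let $I$ be a set of at most $2k^2$ coordinates, viewed as a bipartite graph between rows and columns. We claim that no subgraph of $I$ has minimum degree above $t$.

Suppose one does, and let it have $p$ vertices. It has more than $pt/2$ edges, so $t<p\le4k^2/t$. By averaging, every set of at least $k$ vertices of the input graph has density at most $(\log n)^{-3}$. The subgraph therefore has at most $\max(p,k)^2/(\log n)^3$ edges, which gives
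$$t<\frac{2\max(p,\,k^2/p)}{(\log n)^3}\le\frac{8k^2}{t(\log n)^3}.$$
This is false for large $n$, proving the claim.

By repeatedly removing a vertex of degree at most $t$, we can assign each element of $I$ to its row or its column so that no row or column receives more than $t$ elements. Apply (4) to each row and column of $Z$, sum, and use the Cauchy–Schwarz inequality:
$$\|Z(I)\|_1\le2\sqrt{|I|}\sqrt{4H[Z]}+\|Z\|_1/8.$$
The design is strongly sound. ∎

## B. Lower Bounds on the Regret

### B.1. Proof of Proposition 2

All contexts have $\|X\|_\infty\le1$. In the baseline, $X^\top(\beta_1-\beta_2)=2X_0$, so the instance is standard. Since $\xi$ has mean zero,
$$\Sigma_1=\mathrm{diag}(1,H,\dots,H),\qquad\Sigma_2\succeq\Sigma_1/3.$$

Suppose the design is $\mu$-sound. Both supports equal $\{0\}$, and $u_0^2\le u^\top\Sigma_1u$ for every $u$. This gives Assumption 4. If $u$ has at most $s$ nonzero entries besides $u_0$, then
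$$u^\top\Sigma_1u\ge\mu\|u\|_2^2\ge\mu\|u\|_1^2/(2s),$$
which gives Assumption 5.

Suppose the design is strongly sound, and let $|I|\le2s$. Summing the defining inequality over the blocks, including coordinate $0$, and using Cauchy–Schwarz gives
$$\|u(I)\|_1\le4\sqrt{|I|\,u^\top\Sigma_1u}+\|u\|_1/8.$$
On $\mathcal C(I)$ we have $\|u\|_1\le4\|u(I)\|_1$. Hence $\|u(I)\|_1^2\le64|I|\,u^\top\Sigma_1u\le192|I|\,u^\top\Sigma_2u$, and $192<14^2$.

Finally, consider alternative $\ell$. We have $\|\beta_1\|_0\le s$ and $\|\beta_1\|_1\le33$. Since $\xi^\top v=0$ almost surely and $\eta\|v\|_1\le L^{-1/2}$,
$$X^\top v^{[\ell]}\in\begin{cases}\{0\}&\text{on common contexts,}\\ [3,5]&\text{on rare contexts of type }\ell,\\ [-L^{-1/2},L^{-1/2}]&\text{on other rare contexts.}\end{cases}\tag{5}$$
The two mean rewards therefore always differ by at least $1$. Arm 1 is optimal on the common contexts with $X_0=1$ and on the rare contexts of type $\ell$. Arm 2 is optimal on the rest. The instance is standard.

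Each $U_i$ contains the common contexts of one sign and the rare contexts of at least one type. Thus
$$\Sigma_i\succeq\tfrac14\,\mathrm{diag}(1,0)+\frac{\eta^2}{2L}\,\mathrm{diag}(0,\mathrm{Id})\succeq\frac{\mathrm{Id}}{2048L^2},$$
and $2048<46^2$. ∎

### B.2. Proof of Proposition 3

Let $W_\ell$ count the probes on contexts of type $\ell$, and choose $\ell$ with $\mathbb E_0W_\ell\le1/100$. Let $P_0$ and $P_\ell$ be the laws of the whole interaction, including the context types, under the baseline and under alternative $\ell$. By the chain rule and (5),
$$\mathrm{KL}(P_0\|P_\ell)=\frac12\,\mathbb E_0\sum_{t:\pi_t=1}\big(X_t^\top v^{[\ell]}\big)^2\le\frac12\Big(25\,\mathbb E_0W_\ell+\frac{\mathbb E_0W}{L}\Big)\le0.13.$$
Pinsker's inequality gives $P_\ell(W_\ell=0)\ge0.99-0.26=0.73$.

The number of contexts of type $\ell$ is binomial with mean $T/(2L)\ge16$. By the Chernoff bound, it is at least $T/(4L)$ except with probability $e^{-2}$. Both events hold together with probability above $1/2$. On that intersection the policy loses at least $1$ on every context of type $\ell$. ∎

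### B.3. Proof of Theorem 2

Decreasing $\varepsilon$ strengthens the statement, so assume $1/\varepsilon$ is an integer. Suppose the policy avoids both (a) and (b) for all large $d$ and all $s_0\le d^\varepsilon$. We give a $\mathsf{BPP}$ algorithm that decides whether a bipartite graph contains $K_{k,k}$. This problem is NP-complete (Garey and Johnson 1979, problem GT24).

Build the design of Proposition 1(i), and put $\mu=n^{-c_0}$. Let $L$ be the least power of four with $L^\varepsilon\ge1200Ns/\mu$. Set $d=1+LN$ and $T=d^c$. Both are polynomial in $n$, and
$$s\le d^\varepsilon,\qquad\sqrt{\mu/3}\ge d^{-\varepsilon},\qquad d^{1-\varepsilon}\le\frac{2LN}{L^\varepsilon}\le\frac L{200},\qquad T\ge d\ge46L.$$

If the design is $\mu$-sound, Proposition 2 places the baseline in the class of (a). Then $2\,\mathbb E_0W\le R_T<d^{1-\varepsilon}$, so $\mathbb E_0W\le L/400$.

If the design is defective, every alternative is in the class of (b). Its regret is then below $T/d\le T/(8L)$, and Proposition 3 forces $\mathbb E_0W>L/100$.

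Since $0\le W\le T$, the average over $O(T^2)$ independent runs on the baseline estimates $\mathbb E_0W$ to within $L/400$ with probability at least $0.99$. Each run takes polynomial time, because the bits of the contexts and rewards that the policy reads can be sampled with exponentially small total variation error. Answer "yes" when the average exceeds $L/160$. For large $n$ this is correct with probability above $2/3$, a contradiction.

Under Hypothesis 1, use Proposition 1(ii) and take $\mu=1$ in the choice of $L$. The inputs excluded there are easy to decide. A graph with fewer than $\binom k2$ edges has no $k$-clique, and if $2\le k<(\log n)^{3/2}$ then a graph in the sparse case has no edges. The rest of the argument is unchanged. The last sentence of the theorem follows as in §B.4. ∎

### B.4. Proof of Theorem 1

Suppose the bound holds with constants $\varepsilon$ and $C$. Apply Theorem 2 with $\varepsilon'=\varepsilon/(4C+2)$ and an integer $c>2C+2$. For large $d$, instances in the class of (a) have
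$$R_T\le Cd^{1-\varepsilon}(d^{2\varepsilon'}c\log d)^C<d^{1-\varepsilon'},$$
and instances in the class of (b) have
$$R_T\le Cd\,(d^2c\log d)^C<d^{c-1}=T/d.$$
Neither alternative holds, a contradiction. ∎

## C. Upper Bounds on the Regret

### C.1. LASSO Estimates Within an Epoch

Following Bastani and Bayati, we compare the adaptively collected design with an i.i.d. part of it. For an epoch of length $n$, let
$$M_i^\circ=\frac1n\sum_t\mathbf 1\{X_t\in U_i,\ J_t=i\}X_tX_t^\top,\qquad\text{so that}\qquad\mathbb EM_i^\circ\succeq\frac{p_*}K\Sigma_i.$$
Call the epoch *covering* if $\pi_t=i$ whenever $X_t\in U_i$ and $J_t=i$. In that case $M_i\succeq M_i^\circ$. Call it *good* if, for all $i$,
$$\|z_i-M_i\beta_i\|_\infty\le\rho\qquad\text{and}\qquad\|M_i^\circ-\mathbb EM_i^\circ\|_\infty\le\rho.$$
Each entry here is an average of $n$ conditionally $1$-sub-Gaussian martingale differences. It exceeds $\rho/2$ in magnitude with probability at most $2e^{-n\rho^2/8}$. An epoch is therefore good with probability at least $1-n^{-2}$. The spare $\rho/2$ absorbs rounding of the data, which we ignore below.

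**Lemma 2.** *In a good epoch, suppose $\|v(I_i)\|_1^2\le g\,v^\top M_iv$ on $\mathcal C(I_i)$. Then $\|\hat\beta_i-\beta_i\|_1\le24g\rho$. In particular, in a good covering epoch with $32\Gamma\rho\le1$, we have $\|\hat\beta_i-\beta_i\|_1\le48\Gamma\rho$ for all $i$.*

*Proof.* For $v=\hat\beta_i-\beta_i$, optimality of $\hat\beta_i$ gives
$$0\le v^\top M_iv\le2\rho\|v\|_1+4\rho\big(\|\beta_i\|_1-\|\hat\beta_i\|_1\big)\le6\rho\|v(I_i)\|_1-2\rho\|v(I_i^c)\|_1.$$
So $v\in\mathcal C(I_i)$ and $\|v(I_i)\|_1\le6g\rho$, which proves the first claim. In a good covering epoch, Assumption 4 gives, for $v\in\mathcal C(I_i)$,
$$v^\top M_iv\ge v^\top(\mathbb EM_i^\circ)v-\rho\|v\|_1^2\ge(1/\Gamma-16\rho)\|v(I_i)\|_1^2.$$
Thus $g=2\Gamma$ is admissible. ∎

**Lemma 3.** *Fix $\omega>0$ and a round $t$. Consider the event that all current LASSO estimates have $\ell_1$ error at most $\omega$, and that the chosen arm has estimated reward at least that of an optimal arm. The expected loss in round $t$ on this event is at most $2K^2C_0\omega^2$.*

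*Proof.* On the event, the loss is at most $2\omega$. It is zero unless $|X_t^\top(\beta_i-\beta_j)|\le2\omega$ for some $i\ne j$. By Assumption 2, this has probability at most $K^2C_0\omega$. ∎

Take $\omega=48\Gamma\rho$, with $\rho$ from the preceding epoch. Summed over an epoch, the bound of Lemma 3 is
$$O\big(K^2C_0\Gamma^2\log(KdT)\big).\tag{6}$$
The loss in any single round is at most $2b$.

### C.2. Proof of Theorem 3

Call an epoch *late* if $\sqrt\rho\le\bar h/(100\Gamma)$. Every epoch longer than some $n_0=O((\Gamma/\bar h)^4\log(Kd\Gamma/\bar h))$ is late. Note that $s_0\le\Gamma$. We prove two claims about a good late epoch.

*Claim 1: the next epoch is covering.* This is clear if the test fails. If the rival test passes, then $\|\hat\beta_i-\beta_i\|_1\le\sqrt\rho$, since $\beta_i$ is $s_0$-sparse and meets the test's first constraint. If the spectral test passes, then on $\mathcal C(I_i)$,
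$$v^\top M_iv\ge\sqrt\rho\,\|v\|_2^2-\rho\|v\|_1^2\ge\frac{\sqrt\rho}{2s_0}\|v(I_i)\|_1^2,$$
and Lemma 2 gives $\|\hat\beta_i-\beta_i\|_1\le48s_0\sqrt\rho$. In both cases the errors are below $h/2$, so greedy play selects arm $i$ throughout $U_i$.

*Claim 2: if the epoch is covering, the test passes.* For the rival test, let $\beta$ be $s_0$-sparse with $\|z_i-M_i\beta\|_\infty\le\rho$, and put $u=\beta-\beta_i$. Then $\|M_iu\|_\infty\le2\rho$. By Assumption 5,
$$\Big(\frac1{2\Gamma}-\rho\Big)\|u\|_1^2\le u^\top M_iu\le2\rho\|u\|_1.$$
So $\|u\|_1\le8\Gamma\rho$. With Lemma 2, this gives $\|\beta-\hat\beta_i\|_1\le56\Gamma\rho\le\sqrt\rho$.

For the spectral test on a full-rank instance, take $E=\mathbb EM_i^\circ-M_i^\circ$. Then $M_i+E\succeq\mathbb EM_i^\circ\succeq\mathrm{Id}/\Gamma\succeq2\sqrt\rho\,\mathrm{Id}$, so the test passes.

Now consider an epoch of length $n>4n_0$. Its two predecessors are late, and both are good except with probability $20/n^2$. When they are, Claim 1 makes the second one covering. By Claim 2 and Lemma 2, the current epoch is then greedy with errors at most $48\Gamma\rho$. Its regret is at most (6) plus $40b/n$.

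Sum over the $O(\log T)$ epochs, and add $O(bn_0)$ for the short ones. This gives the stated bound. If $\mathsf{NP}\subseteq\mathsf{BPP}$, run the rival test with error probability $n^{-2}$, which changes only the constants. ∎

### C.3. Proof of Theorem 4

*Forced rounds.* Since $\mathrm{tr}\,V_i\le d(1+T)$, we have $\det V_i\le(1+T)^d$. An update with $X_t^\top V_i^{-1}X_t>\tau$ multiplies $\det V_i$ by more than $1+\tau$. As $\tau\le1$, each arm has at most $2\tau^{-1}d\log(1+T)$ such updates. Every forced round produces one with conditional probability at least $1/K$. The expected number of forced rounds is therefore at most $2K^2\tau^{-1}d\log(1+T)$.

*Screening.* The forced rounds, and the arms played in them, are determined by the sequence $(X_t,J_t)$. Condition on this sequence. In an unforced round, $X_t^\top(\tilde\beta_i-\beta_i)$ is Gaussian with variance at most $\tau$. Its mean $-X_t^\top V_i^{-1}\beta_i$ has magnitude at most $b\sqrt\tau$. By a union bound, with probability at least $1-1/T$ all these errors are at most $h/5$ in magnitude.

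On that event, screening always keeps the optimal arms, and it keeps only arm $i$ when $X_t\in U_i$. Hence every epoch is covering.

*Summation.* Epochs whose predecessor has $32\Gamma\rho>1$ have total length $O(\Gamma^2\log(KdT))$. In each later epoch, Lemmas 2 and 3 bound the regret of the unforced rounds by (6), unless screening fails or the preceding epoch is not good. These exceptions contribute $O(b)$ in total. Adding the cost of the forced rounds proves the bound. The algorithm solves only linear systems and LASSO problems, so it is efficient. ∎
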